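# The Price of Instance-Optimal Regret in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every regret bound obtained by preconditioning, however well tuned in hindsight, is at least a constant times the empirical Rademacher complexity of the gradients. We determine how closely an online algorithm can approach this quantity on an arbitrary convex domain in $\mathbb R^d$. Up to logarithmic factors in $d$, the optimal ratio is $d^{1/3}$. It falls to $d^{1/4}$ when individual gradients are small, and we find the whole tradeoff in between. For supervised learning with linear predictors the ratio is $d^{1/4}$, which settles the worst-case dimension dependence in a question of Foster, Rakhlin and Sridharan. The best general bound we know from earlier work is $\sqrt d$. Our optimal strategies are not computationally efficient.

## 1 Online Learning

In online linear optimization, a learner picks $w_t$ from a convex body $K\subset\mathbb R^d$, sees a gradient $g_t$, and pays $g_t\cdot w_t$. Its regret is
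$$R_T(w)=\sum_{t=1}^T g_t\cdot(w_t-w),\qquad R_T=\max_{w\in K}R_T(w).$$
Bounds that hold for every gradient sequence extend to convex losses by linearization (Zinkevich, 2003).

Preconditioning aims to make the regret small when the gradients have a favorable covariance. Up to lower-order terms, diagonal methods descended from Adagrad (Duchi et al., 2011; McMahan & Streeter, 2010; Cutkosky & Orabona, 2018) give
$$R_T(w)\le\tilde O\Big(\sum_i|w_i|\sqrt{\textstyle\sum_t g_{t,i}^2}\Big),\tag{1}$$
and full-matrix methods (Koren & Livni, 2017; Cutkosky & Orabona, 2018; Cutkosky, 2020) give
$$R_T(w)\le\tilde O\Big(\sqrt{d\textstyle\sum_t(g_t\cdot w)^2}\Big).\tag{2}$$
Cutkosky & Sarlós (2019) retain (1) and remove the $\sqrt d$ from (2) whenever the sum of the gradients is large enough. They note that some such condition is needed. This leaves open how much an algorithm can gain from the covariance with no condition at all.

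There is a natural limit. For independent uniform signs $\xi_t$, define
$$\|g\|_\star=\max_{w,w'\in K}g\cdot(w-w'),\qquad \mathrm{Rad}_T=\mathrm{Rad}(g_1,\dots,g_T)=\mathbb E\Big\|\sum_t\xi_tg_t\Big\|_\star .$$
On the gradients $\xi_tg_t$, every algorithm has expected regret $\mathrm{Rad}_T/2$. So any valid bound on $R_T$ that ignores the signs of the gradients is at least $\mathrm{Rad}_T/2$. This covers (1), (2), and the usual bounds for any preconditioner or mirror map chosen in hindsight. A guarantee $R_T\le D\cdot\mathrm{Rad}_T$ competes with all of them at once.

Foster et al. (2017) made this observation for supervised learning and asked for the best factor $D$. They controlled it by the unconditional martingale difference (UMD) constant of the norm, which is at most polylogarithmic for $\ell_p$ and Schatten norms. For general $K$, adaptive gradient descent in John's coordinates gives $D=O(\sqrt d)$, and we know of no better earlier bound.

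Let $L_T=\max_{t\le T}\|g_t\|_\star$. We show that on every convex body some algorithm guarantees
$$R_T\le C\log^3 d\,\Big(d^{1/4}\,\mathrm{Rad}_T+\big(d\,L_T\,\mathrm{Rad}_T^2\big)^{1/3}\Big).\tag{3}$$
Up to the logarithms, this is optimal for every value of $L_T/\mathrm{Rad}_T$. In particular:

1. Since $L_T\le\mathrm{Rad}_T$, the best factor valid for all domains and sequences is $\tilde\Theta(d^{1/3})$.
2. Once $\mathrm{Rad}_T\ge d^{1/4}L_T$, the best factor is $\tilde\Theta(d^{1/4})$.
3. In the supervised protocol of Foster et al., a variant of the argument gives $\tilde\Theta(d^{1/4})$ with no condition.

The proof uses minimax duality (Abernethy et al., 2009) and sequential chaining (Rakhlin et al., 2015). These tools normally require control of a complexity measure over a whole tree of gradients, and our hypothesis concerns one path at a time. The main new step is a determinant argument that passes from paths to trees in finite dimension.

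Section 2 fixes a normalization and gives a simple betting algorithm that beats $\sqrt d$ for small gradients. Section 3 proves the determinant bound, and Section 4 uses it to build small classes of predictors. Section 5 proves (3), and Section 6 gives matching lower bounds.

## 2 Betting Algorithms

Throughout, $c,C,C_0,C_1$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, $d\ge2$, and $\ell=\log d$.

### 2.1 Normalization

By convexity, Rad does not increase when its arguments are multiplied by scalars in $[-1,1]$, and in particular when some are deleted. By Khintchine's inequality,
$$\|u\|_G:=\Big(\sum_t(g_t\cdot u)^2\Big)^{1/2}\le2\,\mathrm{Rad}_T\qquad(u\in K-K).\tag{4}$$

The problem is affine invariant, so in the upper bounds we assume that the minimum-volume ellipsoid containing $K$ is the unit ball. John's theorem then gives a probability measure on $K$ with mean $0$ and covariance $I/d$. Hence $0\in K$, and $|g\cdot w|\le\|g\|_\star\le2|g|$ for $w\in K$. Averaging the square of (4) over this measure gives
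$$\sum_t|g_t|^2\le4d\,\mathrm{Rad}_T^2.\tag{5}$$
Adaptive gradient descent has regret $O\big((\sum_t|g_t|^2)^{1/2}\big)$ (McMahan & Streeter, 2010), which is $O(\sqrt d\,\mathrm{Rad}_T)$. We may therefore assume that $d$ exceeds any fixed constant.

Call a sequence *normalized* if $\mathrm{Rad}_T\le1$.

### 2.2 Mixing betting fractions

Cutkosky & Sarlós obtain their improvement by learning a good constant betting fraction. Here we average over fractions, as in Cover (1991). Let $\rho=d^{1/3}$, let $v$ be uniform on $\rho^2(K-K)$, and play
$$w_t=\frac1\rho\,\frac{\mathbb E[v\,\mathrm{Wealth}_{t-1}(v)]}{\mathbb E[\mathrm{Wealth}_{t-1}(v)]},\qquad \mathrm{Wealth}_t(v)=\prod_{s\le t}(1-g_s\cdot v).$$
This is the scaled mean of a log-concave density, so it can be approximated by sampling. It may lie outside $K$.

**Theorem 1.** *On normalized sequences with $L_T\le c\,d^{-2/3}$, this algorithm has $R_T\le Cd^{1/3}$.*

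*Proof.* Put $W_t=\mathbb E\,\mathrm{Wealth}_t(v)$. Then $W_t=W_{t-1}(1-\rho\,g_t\cdot w_t)$, so $\sum_tg_t\cdot w_t\le-\rho^{-1}\log W_T$.

We use Sudakov minoration for random signs (Ledoux & Talagrand, 1991, Proposition 4.13). It says that if $S\subset\mathbb R^T$ satisfies $\mathbb E\sup_{s\in S}|\xi\cdot s|\le1$ and $\sup_{s\in S}\|s\|_\infty\le c\varepsilon^2$, then $S$ is covered by $e^{C/\varepsilon^2}$ Euclidean balls of radius $\varepsilon$. Thus $K-K$ is covered by $e^{C\rho^2}$ translates of $\{\|u\|_G\le1/\rho\}$.

By Brunn–Minkowski, the centered translate meets $K-K$ in the largest volume. So the symmetric set
$$A=\{u\in(\rho^2-\rho)(K-K):\|u\|_G\le\rho\}$$
has at least a fraction $(1-1/\rho)^de^{-C\rho^2}\ge e^{-(C+2)\rho^2}$ of the volume of $\rho^2(K-K)$.

For $w\in K$, restrict $v$ to $\rho w+A$, where $\|v\|_G\le3\rho$. We have $|g_t\cdot v|\le1/2$, and $\log(1-x)\ge-x-x^2$ for $x\le1/2$. Jensen's inequality and the symmetry of $A$ give $\log W_T\ge-\rho\sum_tg_t\cdot w-O(\rho^2)$. ∎

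For small gradients the optimal exponent is $1/4$ rather than $1/3$. Reaching it, and handling large gradients, takes a different argument.

## 3 Shattered Trees

Call a finite list $x$ of vectors *admissible* if $\mathrm{Rad}(x)\le4$. Fix $\alpha>0$, a nonempty $V\subset K$, and an admissible $x$. An *$\alpha$-tree of depth $r$ for $(V,x)$* consists of:

- for each binary string $s$ of length less than $r$, a vector $a_s$ and numbers $y_{s0},y_{s1}$ with $|y_{s0}-y_{s1}|\ge\alpha$;
- for each leaf $z\in\{0,1\}^r$, a point $w_z\in V$ with $a_{z_{<j}}\cdot w_z=y_{z_{\le j}}$ for all $j$.

For every leaf $z$, we also require that $x$ followed by the vectors $a_{z_{<j}}$ **with $z_j=0$** be admissible. Write $D(V,x)$ for the largest depth of such a tree.

Without the last requirement, these are Littlestone (1988) trees with exact real labels, as in Attias et al. (2023). Charging for only one branch will let us handle gradients that could have occurred but did not.

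**Lemma 1.** $D(K,\emptyset)\le C\ell\big(\ell+(d/\alpha^2)^{1/3}\big)$.

The idea is to attach to each leaf a low-frequency function that equals one there and vanishes at all later leaves. These functions form a triangular matrix of determinant one. They are also close to low-degree polynomials, so the matrix cannot be large.

*Proof.* Take a tree of depth $r$ and a leaf $z$, and write $a_j=a_{z_{<j}}$. If $z'$ first differs from $z$ at $j$, then $w_{z'}-w_z$ is orthogonal to $a_1,\dots,a_{j-1}$ but not to $a_j$. So the $a_j$ are linearly independent, and $r\le d$.

**Step 1: a function for each leaf.** Let $v_j=\pi a_j/(y_{z_{<j}1}-y_{z_{<j}0})$ if $z_j=0$, and $v_j=0$ otherwise. Then $\mathrm{Rad}(v_1,\dots,v_r)\le\lambda:=4\pi/\alpha$. Consider the random-playout potentials (cf. Rakhlin et al., 2012)
$$\Phi_j(\theta)=\mathbb E\Big\|\theta+\sum_{i\le j}\xi_iv_i\Big\|_\star .$$
Since $\Phi_j(\theta)$ is the average of $\Phi_{j-1}(\theta\pm v_j)$, some sign $\sigma_j(\theta)$ satisfies $\Phi_{j-1}(\theta+\sigma_j(\theta)v_j)\le\Phi_j(\theta)$. By convexity, also $\Phi_{j-1}(\theta)\le\Phi_j(\theta)$.

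Take independent uniform bits $b_j\in\{0,1\}$, and run backward:
$$\theta_r=0,\qquad\theta_{j-1}=\theta_j+b_j\,\sigma_j(\theta_j)\,v_j .$$
The potential never increases, so $\|\theta_0\|_\star\le\Phi_r(0)\le\lambda$ for every outcome of the bits. Define
$$F_z(w)=\mathbb E\cos\big(\theta_0\cdot(w-w_z)\big).$$
Clearly $F_z(w_z)=1$.

Suppose $z'$ follows $z$ lexicographically and first differs from it at $j$, so that $z_j=0$. For $u=w_{z'}-w_z$ we have $v_i\cdot u=0$ for $i<j$, and $v_j\cdot u=\pi$. Hence $\theta_0\cdot u=\theta_j\cdot u+b_j\sigma_j(\theta_j)\pi$. The bit $b_j$ is independent of $\theta_j$, and averaging over it gives $F_z(w_{z'})=0$. The matrix $(F_z(w_{z'}))$ is therefore triangular, with unit diagonal and entries in $[-1,1]$.

**Step 2: the determinant.** We approximate by polynomials, as in the rank bounds of Alon (2009). Let $k=\lceil\max\{6(d\lambda^2)^{1/3},\ell\}\rceil$. If $k>d$, the bound $r\le d$ suffices, so assume $k\le d$.

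Replace the cosine by its Taylor polynomial of degree $k-1$. Each entry changes by at most $\varepsilon=\lambda^k/k!$. Each row becomes a polynomial in $w_{z'}$, so the new matrix has rank at most $N=\binom{d+k}{k}$. We have $d\le N\le(d+1)^k$ and
$$N\varepsilon^2\le(2ed/k)^k(e\lambda/k)^{2k}\le5^{-k}.$$

Put $n=N\lceil4\log_2N\rceil$. Since $k\ge\ell$ and $d$ is large, $4n\varepsilon^2\le1$. Suppose $2^r\ge n$, and take an $n\times n$ principal submatrix of the original matrix. Its determinant is one, and its singular values are at most $n$. By Eckart–Young, the squares of all but the largest $N$ sum to at most $n^2\varepsilon^2$. The AM–GM inequality gives
$$1\le n^{2N}\Big(\frac{n^2\varepsilon^2}{n-N}\Big)^{n-N}\le n^{2N}2^{-(n-N)}<1,$$
a contradiction. Thus $r\le\log_2n\le2k\log_2(d+1)$. ∎

From now on put
$$\alpha(m)=C_0\sqrt d\,(\ell/m)^{3/2}.$$
By Lemma 1 we can fix $C_0\ge1$ so that, for $m\in[d^{1/3},d]$ and $\alpha=\alpha(m)$,
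$$64\,(D(K,\emptyset)+1)\le m\qquad\text{and}\qquad\alpha\ge1/d.\tag{6}$$

## 4 Recursive Compression

Fix a horizon $T$. A *predictor* $e$ maps each prefix $g_1,\dots,g_t$ to a number in the interval $g_t\cdot K$. We write $e_t(a)$ for its value on $g_1,\dots,g_{t-1},a$. Its *squared error* for a target $w\in K$ is $\sum_t(e_t(g_t)-g_t\cdot w)^2$.

We build classes of predictors by coding. An encoder knows $w$ and the whole sequence, and writes a short message. A decoder reads the message and predicts online. The two share some randomness. Once it is fixed, each possible message defines a predictor, as in Ben-David et al. (2009). The decoder makes all its choices by fixed rules, and predicts $0$ if its instructions become impossible to follow.

### 4.1 Measurements

Both parties maintain a state $(V,x)$, initially $(K,\emptyset)$. The depth $D(V,x)$ cannot increase when $V$ shrinks or $x$ is extended. Write $V_{a,y}=\{v\in V:a\cdot v=y\}$, and define
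$$Y(a)=\{y:\ (x,a)\text{ is admissible},\ V_{a,y}\ne\emptyset,\ D(V_{a,y},(x,a))=D(V,x)\}.$$
Whenever $V_{a,y'}\neq\emptyset$,
$$y\in Y(a)\ \text{ and }\ |y'-y|\ge\alpha\quad\Longrightarrow\quad D(V_{a,y'},x)<D(V,x).\tag{7}$$
Otherwise we could join two trees of depth $D(V,x)$ under the root $a$, with $y$ on branch $0$. In particular, $Y(a)$ has diameter at most $\alpha$.

Our trees need exact labels, but messages must be short. The encoder therefore keeps a proxy $\tilde w\in V$, initially $w$. Let $Q=8d^2$. To *measure* a vector $a$ with $\|a\|_\star\le4$:

1. Divide the interval $a\cdot V$ into $Q$ equal parts.
2. Move $\tilde w$ toward a point of $V$ that attains the farther endpoint, until $a\cdot\tilde w$ equals a division point $y$.
3. Record the index of $y$ in the message, and replace $V$ by $V_{a,y}$.

The set $V$ stays compact and convex. Each move lies in $\frac2Q(K-K)$, so it changes $a\cdot\tilde w$ by at most $\alpha$. After at most $d$ measurements,
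$$\tilde w-w\in\tfrac1{4d}(K-K).\tag{8}$$

### 4.2 Squared error

The next lemma shrinks any accurate class of predictors at a controlled cost in accuracy.

**Lemma 2.** *Let $m\in[d^{1/3},d]$ and $\alpha=\alpha(m)$, and let $\mathcal E$ be a finite class of predictors. There is a random class $\mathcal E'$ with $\log|\mathcal E'|\le C_1m\ell$ and the following property. Fix a normalized sequence and $w\in K$ for which some $e^*\in\mathcal E$ has squared error at most $m\alpha^2$. Then, with probability at least $1-d^{-3}$, some member of $\mathcal E'$ has squared error at most $C_1\alpha^2(m+\log|\mathcal E|)$.*

*Proof.* Success probability $1/2$ is enough, since we can take the union of $\lceil3\log_2d\rceil$ independent copies.

Call $t$ a *checkpoint* if $\lfloor d^2\sum_{s\le t}|g_s|^2\rfloor$ increases at $t$. By (5) there are at most $4d^3$ checkpoints. On an interval with no checkpoint, every predictor has squared error at most $4/d^2\le4\alpha^2$.

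Say that $a$ *surprises* $v\in V$ if $a\cdot v$ is at distance more than $\alpha$ from $Y(a)$. This includes the case $Y(a)=\emptyset$. If $a$ surprises neither $v$ nor $v'$, then $|a\cdot(v-v')|\le3\alpha$.

At a checkpoint $t$, let $J$ be the rounds after the last measurement, up to and including $t$. Call $v\in V$ *typical* if a uniformly signed sum $\sum_{s\in J}\pm g_s$ surprises $v$ with probability less than $1/16$. By the Paley–Zygmund inequality, a random signed sum of scalars exceeds half its standard deviation in absolute value with probability at least $3/16$. Hence any two typical points satisfy
$$\sum_{s\in J}(g_s\cdot(v-v'))^2\le36\alpha^2.\tag{9}$$

**The encoder.** The shared randomness is a sequence of signs $\xi_1,\dots,\xi_T$. At each checkpoint $t$, the encoder does the following.

1. If $\tilde w$ is not typical, give $t$ a *mark of the first kind* and form $a=\sum_{s\in J}\xi_sg_s$. If $(x,a)$ is inadmissible, stop and fail. Otherwise measure $a$ and append it to $x$.
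2. Give $t$ a *mark of the second kind* if $e^*$ has squared error more than $\alpha^2$ on the rounds after the last such mark, through $t$.
3. If $t$ is marked, record its rank among the checkpoints and its kinds. Also record $g_t\cdot w$, rounded to one of $Q+1$ equally spaced points of $g_t\cdot K$.

There are at most $m$ marks of the second kind.

At a mark of the first kind, the signs in $J$ have not been used before. So $a$ surprises $\tilde w$ with conditional probability at least $1/16$. If it does, then either the encoder fails, or the measured label lies outside $Y(a)$ and $D(V,x)$ drops. The expected number of these marks is therefore at most $16(D(K,\emptyset)+1)$. By (6) and Markov's inequality, their number exceeds $m$ with probability at most $1/4$.

To bound the chance of failure, let $a_1,a_2,\dots$ be the vectors formed in step 1. Let $j(s)$ be one plus the number of marks of the first kind before round $s$. It is determined by $\xi_1,\dots,\xi_{s-1}$. So for independent signs $\xi'_j$, the products $\xi'_{j(s)}\xi_s$ are independent uniform signs. Treating the leftover rounds as one more block gives
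$$\mathbb E\,\mathrm{Rad}(a_1,a_2,\dots)\le\mathbb E\Big\|\sum_s\xi'_{j(s)}\xi_sg_s\Big\|_\star\le1.$$
Thus failure has probability at most $1/4$.

With probability at least $1/2$, then, the encoder finishes with at most $m$ marks of each kind. Such messages have $O(m\ell)$ bits, and they index $\mathcal E'$. Assume this event.

**The decoder.** At an unmarked checkpoint the decoder can choose a typical point $\hat w$, since $\tilde w$ is one. By (4), (8) and (9),
$$\Big(\sum_{s\in J}(g_s\cdot(\hat w-w))^2\Big)^{1/2}\le7\alpha.$$
This estimate concerns past rounds. We convert it to online predictions by version-space averaging, as in Foster et al. (2024).

The decoder keeps a set of surviving predictors, initially $\mathcal E$. Let $I_t$ be the rounds after the last mark of either kind, through $t$. At an unmarked checkpoint it removes every $e$ with
$$\sum_{s\in I_t}(e_s(g_s)-g_s\cdot\hat w)^2>64\alpha^2.$$
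The predictor $e^*$ is never removed. Let $F_t$ be the set of survivors after any removal in round $t$. On an unmarked round, each member of $F_t$ has squared error at most $(15\alpha)^2+4\alpha^2=229\alpha^2$ on $I_t$.

On marked rounds the decoder outputs the recorded value, with error at most $\alpha$. On other rounds it outputs the average prediction of $F_t$.

Split the unmarked rounds into maximal intervals on which $\lfloor\log_2|F_t|\rfloor$ is constant. There are at most $2m+1+\log_2|\mathcal E|$ intervals. On one such interval $I$, whose first surviving set is $F$, convexity bounds the squared error by
$$\frac2{|F|}\sum_{e\in F}\ \sum_{t\in I:\,e\in F_t}(e_t(g_t)-g_t\cdot w)^2\le458\alpha^2.$$
Summing over the intervals and marks proves the lemma. ∎

We now apply Lemma 2 recursively. We may assume $C_1\ge3$. Fix $L\in[d^{-1/4},1]$, put $q=2C_1^2\ell$, and set
$$m_i=q^{\,n-i}d^{1/3}L^{-2/3}\ell,\qquad\alpha_i=\alpha(m_i),\qquad E_i=m_i\alpha_i^2,$$
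where $n$ is the least integer for which $m_0\ge d$. Then $1\le n\le\ell$, and
$$E_{i+1}=q^2E_i,\qquad E_n\ge4,\qquad\alpha_n=C_0L,\qquad\sum_{i\le n}\alpha_im_i\le2C_0(dL)^{1/3}\ell.\tag{10}$$

**Lemma 3.** *There are random classes $\mathcal E_0,\dots,\mathcal E_n$ with $\log|\mathcal E_i|\le C_1m_i\ell$ and the following property. For each normalized sequence and $w\in K$, with probability at least $1-nd^{-3}$, every $\mathcal E_i$ contains a predictor $e^i$ with squared error at most $E_{i+1}$. Moreover, $e^n=0$, and $e^0_t(a)=a\cdot w^0$ for some $w^0\in K$ with $|w^0-w|\le d^{-2}$.*

*Proof.* Form $\mathcal E_0$ from a $d^{-2}$-net of $K$ of size at most $(3d^2)^d$. By (5), its squared error is at most $4d^{-3}\le E_1$.

For $0<i<n$, apply Lemma 2 to $\mathcal E_{i-1}$ with $m=m_i$ and fresh randomness. The new squared error is at most $C_1E_i(1+C_1q\ell)\le E_{i+1}$.

Finally, take $\mathcal E_n=\{0\}$. Its squared error is at most $4$ by (4). ∎

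### 4.3 Uniform error

An adversary can balance a steady drift against a large gradient that rarely appears. Accuracy on the realized gradients does not control this, so we also need accuracy on the possible ones.

Fix a finitely supported distribution on normalized sequences $g=(g_1,\dots,g_T)$ and a target $w=w(g)\in K$. Let $p_t$ be the conditional law of $g_t$ given the earlier gradients.

**Lemma 4.** *Let $m\in[d^{1/3},d]$ and $\alpha=\alpha(m)$. There are a random class $\mathcal C$ independent of $g$ with $\log|\mathcal C|\le Cm\ell$, a random predictor $c$, and random sets $B_t$, such that:*

1. *$c\in\mathcal C$ on an event $\Omega$ of probability at least $1-d^{-3}$;*
2. *$|c_t(a)-a\cdot w|\le3\alpha$ for every $a\in\operatorname{supp}p_t\setminus B_t$;*
3. *$g_t\in B_t$ in at most $m$ rounds, and $\mathbb E\big[1_\Omega\sum_tp_t(B_t)\big]\le Cm\ell$.*

*Proof.* The shared randomness consists of one independent sample of the next gradient for each possible history. Along the realized sequence, this gives samples $g'_t\sim p_t$ that are independent given $g$.

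Call $a$ *large* if $\|a\|_\star>\alpha$. Using the state at the start of round $t$, let $c_t(a)$ be an element of $Y(a)$ if $a$ is large and $Y(a)\ne\emptyset$, and let it be $0$ otherwise. Define
$$U_t=\{a\text{ large}:Y(a)=\emptyset\},\qquad W_t=\{a\text{ large}:Y(a)\ne\emptyset,\ |c_t(a)-a\cdot\tilde w|>2\alpha\},$$
and put $B_t=U_t\cup W_t$. At the end of the round, the encoder performs the first of these updates that applies:

- if $g_t\in U_t$, measure $g_t$ and append it to $x$;
- if $g_t\in W_t$, measure $g_t$ without appending it;
- if $g'_t\in W_t$, measure $g'_t$ without appending it.

The list $x$ is always a subsequence of $g$, so it stays admissible. Each update lowers $D(V,x)$, by the definition of $Y$ in the first case and by (7) in the others. So there are at most $m$ updates. This gives the first part of item 3, and with (8) it gives item 2.

The set $W_t$ is determined by $g$ and $g'_1,\dots,g'_{t-1}$. Hence
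$$\mathbb E\sum_tp_t(W_t)=\mathbb E\,\#\{t:g'_t\in W_t\}\le m.$$

Updates occur only in rounds where $g_t$ or $g'_t$ is large. By (5), at most $16d^3$ of the $g_t$ are large, and the same bound holds in expectation for the $g'_t$. Let $\Omega$ be the event that there are at most $32d^6$ such rounds. On $\Omega$, each update is described in $O(\ell)$ bits by its rank among these rounds, its type, and its measurement index. Messages with at most $m$ such updates define $\mathcal C$, which proves item 1.

Finally, fix the shared randomness and any message. The resulting set $U_t$ depends only on $g_1,\dots,g_{t-1}$. Since $1-(1-e^{-1})p\le e^{-p/2}$, the sum
$$Z=\sum_t\Big(\tfrac12p_t(U_t)-1[g_t\in U_t]\Big)$$
satisfies $\mathbb Ee^Z\le1$. By Jensen's inequality, the maximum of $Z^+$ over all messages has expectation $O(m\ell)$. Applying this to the encoder's message gives $\mathbb E[1_\Omega\sum_tp_t(U_t)]\le2m+O(m\ell)$. ∎

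## 5 Full Regret Bound

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, there is a deterministic algorithm with $w_t\in K$ such that, for every $T$ and every gradient sequence,*
$$R_T\le C\log^3d\,\Big(d^{1/4}\,\mathrm{Rad}_T+\big(d\,L_T\,\mathrm{Rad}_T^2\big)^{1/3}\Big)\le2C\,d^{1/3}\log^3d\cdot\mathrm{Rad}_T.$$

The algorithm knows only $K$. It needs no horizon or gradient bound, and its guarantee has no additive constant or factor of $\log T$.

We first prove a martingale bound by combining the two kinds of predictors. The clipping in this proof follows the idea of chaining with brackets (Ossiander, 1987).

**Lemma 5.** *Let $L\in[d^{-1/4},1]$, and let $g$ be a finitely supported random sequence that always has $\mathrm{Rad}_T\le1$ and $L_T\le L$. Put $M=\sum_t(\mathbb E[g_t\mid g_1,\dots,g_{t-1}]-g_t)$. Then*
$$\mathbb E\max_{w\in K}M\cdot w\le C(dL)^{1/3}\ell^3.$$

*Proof.* Let $w=w(g)$ attain the maximum. Take $e^0,\dots,e^n$ from Lemma 3. For $0<i<n$, take $c^i$ and $B^i_t$ from Lemma 4 with $m=m_i$. All the classes are drawn independently of $g$.

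All these constructions succeed except with probability $2nd^{-3}\le1/d$. By (5), $\mathbb E|M|^2\le4d$. So by Cauchy–Schwarz, failure contributes at most $2$ to the expectation. We work on the success event from now on.

For real functions $f_t$ of the first $t$ gradients, write
$$M(f)=\sum_t\Big(\int f_t(a)\,dp_t(a)-f_t(g_t)\Big).$$
This is linear in $f$, and $M\cdot w\le M(e^0)+d^{-2}|M|$.

Let $\mathrm{clip}(y,a,b)$ be the point of $[a,b]$ nearest to $y$. Put $\bar e^0=e^0$, $\bar e^n=0$, and $B_t^0=B_t^n=\emptyset$. Define
$$\bar e^i=\mathrm{clip}(e^i,\ c^i-3\alpha_i,\ c^i+3\alpha_i)\qquad(0<i<n),$$
$$f^i=\mathrm{clip}(\bar e^{i-1}-\bar e^i,\ -12\alpha_i,\ 12\alpha_i)\qquad(1\le i\le n).$$
For $1\le i\le n$ and $a\in\operatorname{supp}p_t\setminus B_t^i$, we have
$$|\bar e^i_t(a)-a\cdot w|\le\min\{|e^i_t(a)-a\cdot w|,\ 6\alpha_i\}.\tag{11}$$
For $i=n$ this uses $\alpha_n\ge L$. Also $|e^0_t(a)-a\cdot w|\le2d^{-3/2}\le\alpha_1$ on the whole support. Thus the clipping in $f^i_t(a)$ is inactive outside $B_t^{i-1}\cup B_t^i$.

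**The terms $f^i$.** By (11) and Lemmas 3 and 4,
$$\sum_tf_t^i(g_t)^2\le2E_i+2E_{i+1}+144\alpha_i^2(m_{i-1}+m_i)=O(\ell^2m_i\alpha_i^2).$$
Given the shared randomness, $f^i$ belongs to a fixed class of functions bounded by $12\alpha_i$. The logarithm of its size is $O(m_{i-1}\ell)=O(m_i\ell^2)$. By the maximal inequality in Lemma 6 (Appendix A), $M(f^i)$ contributes $O(\ell^2\alpha_im_i)$ to the expectation.

**The remainder.** Let $h=e^0-\sum_if^i$, and let $a\in\operatorname{supp}p_t$. If $a$ lies in no $B_t^i$, the sum telescopes and $h_t(a)=0$.

Otherwise, let $i$ be the largest index with $a\in B_t^i$. The terms $f^j_t(a)$ with $j\ge i+2$ telescope to $\bar e_t^{i+1}(a)$, which is within $7\alpha_{i+1}$ of $e_t^0(a)$. The other terms have total absolute value at most $24\alpha_{i+1}$. Therefore
$$M(h)\le31\sum_{i=1}^{n-1}\alpha_{i+1}\sum_t\big(p_t(B_t^i)+1[g_t\in B_t^i]\big).$$
By Lemma 4, the $i$th summand contributes $O(\alpha_{i+1}m_i\ell)=O(\ell^2\alpha_{i+1}m_{i+1})$.

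The total is $O(\ell^2\sum_i\alpha_im_i)$, and (10) completes the proof. ∎

*Proof of Theorem 2.* Fix $L\in[d^{-1/4},1]$. By Lemma 5 and minimax duality (Lemma 7 in Appendix A), there is a strategy $\mathcal A_L$ with regret at most $C(dL)^{1/3}\ell^3$ on all normalized sequences with $L_T\le L$. It remains to remove the knowledge of the scales.

Let $\bar L_t=\max\{L_t,d^{-1/4}\mathrm{Rad}_t\}$. Both $\bar L_t$ and $\mathrm{Rad}_t$ are nondecreasing. Keep guesses $(\beta,\lambda)$, initially $(0,0)$, and play any point of $K$ while they are zero. Whenever a round ends with $\mathrm{Rad}_t>\beta$ or $\bar L_t>\lambda$, set $(\beta,\lambda)=(2\mathrm{Rad}_t,2\bar L_t)$. Then start a fresh copy of $\mathcal A_{\lambda/\beta}$ on the later gradients divided by $\beta$.

The round that triggers a restart costs at most $\lambda\le(\lambda\beta^2)^{1/3}$, in terms of the new guesses. The later rounds before the next trigger cost at most $C\ell^3(d\lambda\beta^2)^{1/3}$. The product $\lambda\beta^2$ at least doubles at each restart, and it never exceeds $8\bar L_T\mathrm{Rad}_T^2$. Summing the geometric series proves the theorem. ∎

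In the supervised protocol of Foster et al. (2017), the learner sees a feature vector $x_t$, predicts $\hat y_t\in\mathbb R$, and suffers a convex $1$-Lipschitz loss $\phi_t(\hat y_t)$. Here the benchmark is the Rademacher complexity of the features, and the second term of (3) disappears. The proof is in Appendix B.

**Theorem 3.** *For every convex body $K\subset\mathbb R^d$, a deterministic supervised learner guarantees, on every sequence,*
$$\sum_t\phi_t(\hat y_t)-\min_{w\in K}\sum_t\phi_t(x_t\cdot w)\le C\,d^{1/4}\log^3d\cdot\mathrm{Rad}(x_1,\dots,x_T).$$

## 6 Lower Bounds

**Theorem 4.** *For every sufficiently large $d$ and every $L\in(0,1]$, there are a symmetric polytope $K\subset\mathbb R^d$ and a finitely supported martingale difference sequence $g_1,\dots,g_T$ with the following properties. Always $\mathrm{Rad}_T\le1$ and $L_T\le L$, and every algorithm has*
$$\mathbb ER_T\ge c\big(d^{1/4}+(dL)^{1/3}\big).$$
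*This includes randomized algorithms with integrable outputs anywhere in $\mathbb R^d$. Moreover, the factor in Theorem 3 cannot be smaller than $cd^{1/4}$.*

The proof embeds a binary tree with exponentially many nodes in $\mathbb R^d$, keeping the vectors on any two paths nearly orthonormal.

*Proof.* **The domain.** Let $r$ be an integer with $d^{1/3}/16\le r\le\sqrt d/8$. Put $\delta=8\sqrt{r/d}$, so that $\delta\sqrt r\le1$. Draw independent $x_s\sim N(0,I/d)$ for all binary strings $s$ of length less than $r$.

For two leaves in $\{0,1\}^r$, let $P$ have as columns the at most $2r$ distinct vectors on their paths. Except with probability $2e^{-2r}$, the singular values of $P$ lie within $(\sqrt2+2)\sqrt{r/d}$ of $1$ (Davidson & Szarek, 2001). By a union bound over the $4^r$ pairs, we can fix the vectors so that $\|P^\top P-I\|\le\delta$ for every pair. We can also ensure that the $2^{r-1}\ge d$ vectors of the last level span $\mathbb R^d$.

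Let $X_z$ have columns $x_{z_{<1}},\dots,x_{z_{<r}}$, and define
$$w_z=X_zz,\qquad K=\operatorname{conv}\{\pm w_z:z\in\{0,1\}^r\}.$$
This is a convex body, since $w_{s1}-w_{s0}=x_s$ on the last level. Let $p$ be the first index at which $z$ and $z'$ differ, with $p=r$ if they are equal. Their paths share exactly the first $p$ vectors, so
$$X_z^\top w_{z'}=(z_1,\dots,z_{p-1},z'_p,0,\dots,0)+u,\qquad|u|\le\delta\sqrt r.\tag{12}$$

**The gradients.** There are $r$ phases. In phase $j$ we use $g_t=-\gamma_tx_{z_{<j}}$, where the scalars $\gamma_t$ have conditional mean zero. The bit $z_j$ is set at the end of the phase. Let $S_j$ and $c_j$ be the sums of $\gamma_t$ and $\gamma_t^2$ over the phase.

Every learner has expected loss zero. Comparing with $w_z$ gives
$$\mathbb ER_T\ge\mathbb E[S^\top X_z^\top X_zz]\ge\mathbb E[S\cdot z-|S|].\tag{13}$$
By (12), $\|g_t\|_\star\le4|\gamma_t|$. For a fixed realized sequence, let $\zeta_j$ be the sum of $\xi_t\gamma_t$ over phase $j$. Equation (12) and Doob's maximal inequality give
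$$\mathrm{Rad}_T\le4\sqrt{\textstyle\sum_jz_jc_j}+2\,\mathbb E_\xi\max_j|\zeta_j|+2\delta\sqrt{r\textstyle\sum_jc_j}.\tag{14}$$

**Case 1: $L\le d^{-1/4}$.** Take $r=\lfloor\sqrt d/8\rfloor$. Each phase has $N$ rounds with independent uniform $\gamma_t=\pm1/\sqrt N$, and $z_j=1[S_j>0]$.

Then $c_j=1$, and $\mathbb ES_j^+\ge1/4$ by Khintchine's inequality. So (13) and (14) give $\mathbb ER_T\ge r/4-\sqrt r$ and $\mathrm{Rad}_T\le8\sqrt r$. Divide the gradients by $8\sqrt r$, and take $N$ large enough that $L_T\le L$. The expected regret is at least $cd^{1/4}$.

For the supervised claim, take $N=1$, features $x_{z_{<j}}$, and losses $\phi_j(y)=-\gamma_jy$. Seeing the feature reveals nothing about $\gamma_j$, so the same two estimates apply.

**Case 2: $L>d^{-1/4}$.** Take $r=\lfloor d^{1/3}L^{-2/3}/8\rfloor$. In each round, let $\gamma_t=1/r$ with probability $1-1/r$. Otherwise let $\gamma_t=-(1-1/r)$, and call the round a jump. A phase ends at its first jump, with $z_j=0$, or after $r$ rounds without a jump, with $z_j=1$. Pad the sequence with zeros to length $r^2$.

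Each $z_j$ equals $1$ with probability at least $1/4$, and in that case $S_j=1$ and $c_j=1/r$. In every case $|S_j|\le1$, $c_j\le1$, and $|\zeta_j|\le2$. Thus
$$\mathbb ER_T\ge r/4-\sqrt r,\qquad\mathrm{Rad}_T\le8+2\delta r\le10/L.$$
Multiplying the gradients by $L/10$ meets both constraints. The expected regret is then at least $c(dL)^{1/3}$. ∎

Taking $K$ to be a dual unit ball in Theorem 2, and $L=1$ in Theorem 4, gives the sharp power of the dimension in one of the randomized martingale inequalities of Garling (1990).

**Corollary 1.** *In every $d$-dimensional normed space, every finitely supported martingale difference sequence satisfies*
$$\mathbb E\Big\|\sum_tg_t\Big\|\le C\,d^{1/3}\log^3d\ \ \mathbb E\Big\|\sum_t\xi_tg_t\Big\|.$$
*In some $d$-dimensional spaces the factor must be at least $cd^{1/3}$.*

## 7 Conclusion

On any convex domain, a single algorithm can come within $\tilde O(d^{1/3})$ of every regret bound that depends only on the gradient covariance. The factor improves to $\tilde O(d^{1/4})$ for small gradients and for supervised learning, and these exponents are optimal.

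Two gaps remain. The upper and lower bounds differ by $\log^3d$, and the optimal strategies come from a minimax argument with no useful bound on running time. Theorem 1 beats $\sqrt d$ for small gradients using only log-concave averages. We do not know whether a polynomial-time algorithm can attain (3).

## A Technical Lemmas

Both lemmas are standard. We include proofs of the forms used above.

**Lemma 6.** *In the setting of Lemma 5, let $\mathcal F$ be a fixed finite class of sequences $f=(f_t)$ with $|f_t|\le b$, and let $\Lambda=\log(1+|\mathcal F|)$. With an empty maximum read as $0$,*
$$\mathbb E\max\Big\{M(f)^+:f\in\mathcal F,\ \sum_tf_t(g_t)^2\le\sigma^2\Big\}\le2\sigma\sqrt\Lambda+2b\Lambda.$$

*Proof.* Let $0<\eta\le1/(2b)$. Since $e^{-x-x^2}\le1-x$ for $x\le1/2$,
$$\int e^{-\eta f_t-\eta^2f_t^2}\,dp_t\le\exp\Big(-\eta\int f_t\,dp_t\Big).$$
Hence $Z_f=\eta M(f)-\eta^2\sum_tf_t(g_t)^2$ satisfies $\mathbb Ee^{Z_f}\le1$. Jensen's inequality gives $\mathbb E\max_fZ_f^+\le\Lambda$, so the expectation in the lemma is at most $\eta\sigma^2+\Lambda/\eta$. Take $\eta=\min\{\sqrt\Lambda/\sigma,1/(2b)\}$. ∎

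**Lemma 7.** *Call a sequence legal if it is normalized and $L_T\le L$. Suppose that $\mathbb E\max_{w\in K}M\cdot w\le B$ for every finitely supported distribution on legal sequences. Then some deterministic strategy with outputs in $K$ has regret at most $B$ on legal sequences of every length.*

*Proof.* Fix $T$. On legal sequences define $\Psi(g_{1:T})=\max_{w\in K}(-\sum_tg_t\cdot w)$ and
$$\Psi(g_{1:t-1})=\min_{v\in K}\ \sup_a\,\big[a\cdot v+\Psi(g_{1:t-1},a)\big].$$
Here $a$ ranges over legal continuations, which always include $0$. These functions are bounded. Playing the minimizers gives regret at most $\Psi(\emptyset)$.

Replace $a$ by a finitely supported distribution. The payoff is affine in both arguments and continuous in $v$, and $K$ is compact and convex. So the minimax theorem exchanges the minimum and the supremum. Choosing nearly optimal distributions at each history gives, for any $\varepsilon>0$, a finitely supported law with
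$$\Psi(\emptyset)-\varepsilon\le\mathbb E\Big[\sum_t\min_{v\in K}\mathbb E[g_t\mid g_{1:t-1}]\cdot v+\Psi(g_{1:T})\Big]\le\mathbb E\max_{w\in K}M\cdot w\le B.$$
Padding with zeros extends the guarantee to lengths below $T$.

Finally, strategies form a product of copies of $K$, which is compact. Those that meet the guarantee up to length $T$ form nonempty, closed, nested sets. Any point of their intersection works for all lengths. ∎

## B Proof of Theorem 3

Let $\epsilon_t$ be independent uniform signs. Let each $x_t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$, and suppose that $x_{1:T}$ is always normalized. We claim that
$$\mathbb E\max_{w\in K}\Big(-\sum_t\epsilon_tx_t\cdot w\Big)\le Cd^{1/4}\ell^3.\tag{15}$$

Apply Lemma 3 to $x_{1:T}$ and the maximizing $w$, with parameter $L=d^{-1/4}$. That lemma does not require the vectors to have norm at most $L$. The differences $f^i=e^{i-1}-e^i$ sum to $e^0$ and satisfy $\sum_tf_t^i(x_t)^2\le4E_{i+1}$.

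For a fixed difference $f$ of predictors, $f_t(x_t)$ is determined before $\epsilon_t$ is drawn. So for every $\eta>0$,
$$\mathbb E\exp\Big(-\eta\sum_t\epsilon_tf_t(x_t)-\eta^2\sum_tf_t(x_t)^2\Big)\le1.$$
The proof of Lemma 6 now applies with no restriction on $\eta$, and $f^i$ contributes $O(\ell^2\alpha_im_i)$. The net error and the failure event contribute $O(1)$, as in Lemma 5. Summing with (10) proves (15).

For a normalized prefix and $\theta\in\mathbb R^d$, define
$$\Psi(x_{1:t},\theta)=\sup\ \mathbb E\max_{w\in K}\Big[-\Big(\theta+\sum_{s>t}\epsilon_sx_s\Big)\cdot w\Big].$$
The supremum is over finite continuations in which each $x_s$ depends only on $\epsilon_{t+1},\dots,\epsilon_{s-1}$ and the whole sequence stays normalized. This function is finite and convex in $\theta$, and it is at least $\max_{w\in K}(-\theta\cdot w)$.

Let $\gamma_t\in[-1,1]$ be a subgradient of $\phi_t$ at $\hat y_t$, and put $\theta_t=\sum_{s\le t}\gamma_sx_s$. After seeing $x_t$, set $\Psi_\pm=\Psi(x_{1:t},\theta_{t-1}\pm x_t)$ and predict $\hat y_t=(\Psi_--\Psi_+)/2$. Convexity and the definition of $\Psi$ give
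$$\gamma_t\hat y_t+\Psi(x_{1:t},\theta_t)\le\tfrac12(\Psi_++\Psi_-)\le\Psi(x_{1:t-1},\theta_{t-1}).$$
Summing over $t$ and using convexity of the losses bounds the regret on normalized features by $\Psi(\emptyset,0)$. By (15), this is at most $Cd^{1/4}\ell^3$.

For general features, keep a guess $\beta$, initially zero, and predict $0$ while it is zero. When $x_t$ arrives and $\mathrm{Rad}(x_{1:t})>\beta$, set $\beta=2\,\mathrm{Rad}(x_{1:t})$ and restart before predicting. Divide the features by $\beta$ and multiply the predictions by $\beta$. The guesses at least double and sum to at most $4\,\mathrm{Rad}(x_{1:T})$, which proves the theorem. ∎
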